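# Linear Coded Polynomial Aggregation over Several Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded polynomial aggregation (CPA) recovers a weighted sum of $M$ evaluations of a polynomial of degree $d\ge2$ from $(d-1)(M-1)+1$ responses. We study how far this number can be lowered when the inputs are the tuples drawn from $r$ datasets, the weights are nonzero, and all workers respond. The tuples form a grid graph with $L_i$ edges in direction $i$ and $L$ edges in total. Suppose that the polynomial has degree $d_i\ge2$ in argument $i$ and contains $x_1^{d_1}\cdots x_r^{d_r}$. Over $\mathbb C$, we prove a lower bound of $M+\sum_i(d_i-2)L_i$ responses for every linear scheme that encodes the datasets separately and, like CPA, involves some matrix of each dataset at all workers. An explicit scheme attains the bound for all weights if at most one $d_i$ equals two. We also require privacy against each single worker. For total degree $d\ge3r$, over large finite fields of characteristic above $d$, the worst-case optimum among linear schemes is exactly $(d+1)M-2L$. For large datasets, both results lower the cost per term from about $d-1$ to about $d-2r+1$.

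## I. Introduction

In coded computing, a master sends coded data to workers, each worker applies a fixed function to what it receives, and the master decodes from the responses. The number of responses is the basic cost of such a scheme.

Polynomial codes [2] and their bivariate versions [3] recover all products of the blocks of two matrices. GASP codes [4] do so privately. For $K_1$ and $K_2$ blocks, the authors of [5] show that $K_1K_2+K_1+K_2$ workers are optimal for linear schemes over nonbinary fields with privacy against one worker. Lagrange coded computing [6] recovers $M$ evaluations of a degree-$d$ polynomial from $d(M-1)+1$ responses. All these schemes decode each term individually.

Fewer responses suffice when only a sum is wanted. Harmonic coding [7] privately computes an unweighted sum with $(d-1)M+2$ workers, which is optimal among linear schemes in characteristic above $d$. Zhong, Kliewer and Ji [1] introduced CPA, which adapts the evaluation points of a Lagrange encoder to the weights. For $d\ge2$ and generic data points, they show that its minimum number of responses is $(d-1)(M-1)+1$.

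Both converses treat the $M$ inputs as unrelated. In kernel sums, two-sample statistics and interaction energies, however, each data item occurs in many terms. We therefore consider

$$
Y=\sum_{\mathbf k\in\mathcal G}w_{\mathbf k}\,F(X_{1,k_1},\dots,X_{r,k_r}),\tag{1}
$$

where $X_{i,k}$ is matrix $k$ of dataset $i$ and $\mathcal G$ is a set of $M$ index tuples. Two questions arise.

1. *How many responses can be saved because the terms share their arguments?*
2. *Does the saving survive when the data must be hidden from each worker?*

Our contributions are as follows.

1. We prove a lower bound for a class of linear schemes that contains CPA (Theorem 1).
2. We attain it for all nonzero weights and all distinct data points, when $F$ has degree at least two in each argument and at least three in all but one (Theorem 2). With two quadratic arguments, CPA can miss the bound (Proposition 1).
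3. We find the optimal private linear scheme for total degree $d\ge3r$, over large finite fields of characteristic above $d$. This result also covers triangular and other staircase-shaped sums (Theorem 3).

Several ideas come from earlier work. The converses track the growth of a Hilbert function, as do Waring rank bounds [8] and the star-product arguments in [5]. The splitting theorem of [9] gives related bounds. Curves in products of projective lines were used in [10]–[12] to bound ranks of products of monomials from above. In particular, when every dataset has two matrices, our count in Theorem 2 equals the upper bound of [12] for products of W-states. That work uses the curve $z_1^2=\dots=z_r^2$ and corresponds to coinciding data points. Our private scheme extends the chain of lines in [7] to a grid of lines, of the kind obtained by lifting monomial ideals [13].

## II. Problem Formulation

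Write $[n]=\{0,\dots,n-1\}$. For $i=1,\dots,r$, dataset $i$ consists of matrices $X_{i,k}$, $k\in[K_i]$, with $K_i\ge2$. All matrices have the same size and vary independently. The polynomial $F$ acts element-wise, and every weight $w_{\mathbf k}$ is nonzero. All $N$ workers respond.

Join two tuples of $\mathcal G$ by an edge if they differ by one in a single coordinate and agree elsewhere. Let $L_i$ count the edges in direction $i$, and let $L=\sum_iL_i$.

### A. Linear Schemes and CPA

Except in the private setting, the field is $\mathbb C$ and $\mathcal G=[K_1]\times\dots\times[K_r]$. Thus

$$M=\prod_iK_i,\qquad L_i=M-M/K_i.$$

We say that $F$ has *multidegree* $(d_1,\dots,d_r)$ if it has degree $d_i$ in $x_i$ and the coefficient of $x_1^{d_1}\cdots x_r^{d_r}$ is nonzero. Its total degree is then $d=\sum_id_i$. A *linear scheme* has three phases.

*1) Encoding:* Worker $n$ receives $\widetilde X_{i,n}=\sum_kc_{i,n,k}X_{i,k}$ for $i=1,\dots,r$.

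*2) Computing:* It returns $R_n=F(\widetilde X_{1,n},\dots,\widetilde X_{r,n})$.

*3) Decoding:* The master outputs $\widehat Y=\sum_n\lambda_nR_n$.

The coefficients may depend on $F$ and on the weights. The scheme is *feasible* if $\widehat Y=Y$ for all data.

**Definition 1 (CPA).** For each $i$, fix distinct data points $\alpha_{i,k}$, $k\in[K_i]$, and let $A_i(z)=\prod_k(z-\alpha_{i,k})$. Let $E_i$ be the polynomial of degree below $K_i$ with $E_i(\alpha_{i,k})=X_{i,k}$. A *CPA scheme* is a linear scheme with $\widetilde X_{i,n}=E_i(\beta_{n,i})$, where the evaluation points $\beta_n\in\mathbb C^r$ satisfy $A_i(\beta_{n,i})\ne0$ for all $n$ and $i$.

The last requirement is the disjointness condition of [1]. Without a condition of this kind, sending each tuple uncoded to its own worker gives $N=M$. Our converse needs only the following weaker one.

**Definition 2 (Mixing).** A linear scheme is *mixing* if for each $i$ there is an index $k_i^*$ such that $c_{i,n,k_i^*}\neq0$ for all $n$.

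Every CPA scheme is mixing, since Lagrange basis polynomials vanish only at data points.

### B. Baselines

Treating each tuple as one input and applying [1] takes $(d-1)(M-1)+1$ responses. For *product weights* $w_{\mathbf k}=\prod_iw_{i,k_i}$ and all $d_i\ge2$, one can instead apply [1] in each argument, which takes $\prod_i\big((d_i-1)(K_i-1)+1\big)$ responses. A third option is *individual decoding*, where every term of (1) is a linear combination of the responses. Appendix A determines its cost.

**Lemma 1.** *If $F$ has multidegree $(d_1,\dots,d_r)$ with all $d_i\ge2$, the minimum number of responses for individual decoding by a mixing linear scheme is $M+\sum_i(d_i-1)L_i$.*

### C. Private Schemes

In the private setting the field is $\mathbb F_q$. Each of a worker's $r$ inputs may be any linear combination of the matrices of all datasets and of independent uniform random keys. Computing and decoding are as above, and $\widehat Y=Y$ must hold for all data and keys. As in [7], the scheme is *private* if the distribution of each worker's input tuple does not depend on the data.

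Here $\mathcal G$ may be any *staircase*, meaning a nonempty subset of the grid that is closed under decreasing coordinates. Full grids and triangles $\{k_1+k_2<K\}$ are examples.

## III. Main Results

### A. Lower Bound on the Number of Responses

**Theorem 1.** *Let $F$ have multidegree $(d_1,\dots,d_r)$ with all $d_i\ge2$. For any nonzero weights on the full grid, every feasible mixing linear scheme over $\mathbb C$ satisfies*

$$
N\ \ge\ N^*\triangleq M+\sum_{i=1}^r(d_i-2)L_i.\tag{2}
$$

By Lemma 1, aggregation saves at most one response per edge over individual decoding. For $r=1$ the graph is a path, and this is the saving of $K_1-1$ found in [1].

### B. Achievable CPA Schemes

Write $\alpha_{\mathbf k}=(\alpha_{1,k_1},\dots,\alpha_{r,k_r})$.

> **Algorithm 1: Construction of $\{\beta_n\}$ and $\{\lambda_n\}$**
>
> *Input:* the degrees, data points, weights, and a parameter $t\in\mathbb C$.
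>
> 1. Set $e_i=(d_i-2)(K_i-1)$.
> 2. Interpolate $P_0(z_1,\dots,z_r)$, of degree below $K_i$ in $z_i$, with $P_0(\alpha_{\mathbf k})=\big(w_{\mathbf k}\prod_iA_i'(\alpha_{i,k_i})\big)^{-1}$.
> 3. Set $P=P_0+A_1(z_1)\,(z_1^{e_1}\cdots z_r^{e_r}+t)$.
> 4. Let the $\beta_n$ be the solutions of $A_1(z_1)=\dots=A_r(z_r)$ and $P(z)=0$.
> 5. Set $\lambda_n=-1/J(\beta_n)$, where $J=\sum_j\frac{\partial(A_r(z_r)P)}{\partial z_j}\prod_{i\ne j}A_i'(z_i)$.

**Theorem 2.** *Let $d_1\ge2$ and $d_2,\dots,d_r\ge3$. Fix any distinct data points for each dataset and any nonzero weights on the full grid. For all but finitely many $t$, Algorithm 1 gives a CPA scheme with exactly $N^*$ responses that is feasible for every $F$ of degree at most $d_i$ in $x_i$.*

*For product weights, such a CPA scheme exists whenever all $d_i\geq2$.*

In these cases $N^*$ is the minimum over all mixing linear schemes, and $N^*/M\to d-2r+1$ as all $K_i\to\infty$. For $r=1$, the theorem removes the genericity assumption of [1] when $d\ge2$. For two datasets of size $K$ and multidegree $(3,3)$, the counts are as follows.

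| Scheme | Responses |
|---|---|
| [1] applied to the pairs | $5K^2-4$ |
| Optimal individual decoding | $5K^2-4K$ |
| [1] in each argument (product weights) | $4K^2-4K+1$ |
| Algorithm 1 (optimal) | $3K^2-2K$ |

**Example 1.** Take $K=2$, data points $\pm1$, multidegree $(3,3)$, and all weights $1/4$. Then $P_0=z_1z_2$ and $P=z_1^3z_2+t(z_1^2-1)$. With $t=25/6$, Algorithm 1 returns eight points.

| Points | Coefficient of each point |
|---|---|
| $\pm\sqrt{5/6}\,(1,1)$ | $54/175$ |
| $\pm\sqrt{-5}\,(1,1)$ | $1/700$ |
| $\pm\sqrt{5/2}\,(1,-1)$ | $-2/25$ |
| $\pm\sqrt{5/3}\,(1,-1)$ | $27/100$ |

Applying [1] to the four pairs takes sixteen responses.

The degree condition in Theorem 2 cannot be dropped for general weights. Appendix B proves the following obstruction.

**Proposition 1.** *Let $r=2$ and let $F$ have multidegree $(2,2)$. If a CPA scheme with $N^*=K_1K_2$ responses is feasible, then the matrix $[1/w_{jk}]$ has rank at most two.*

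### C. Minimum Number of Responses with Privacy

**Theorem 3.** *Let $d\ge3r$. There is $q_0$, depending only on $d$, such that the following holds for every $q\ge q_0$, every staircase $\mathcal G$, and all nonzero weights in $\mathbb F_q$.*

1. *There is a private linear scheme with $r$ keys and*
$$
N^*_{\rm p}\triangleq(d+1)M-2L\tag{3}
$$
*responses that is feasible for every $F$ of total degree at most $d$.*
2. *If the characteristic exceeds $d$, no private linear scheme with fewer responses is feasible for $F=(x_1+\dots+x_r)^d$.*

The saving over the count $(d-1)M+2$ of Harmonic coding is $2(L-M+1)$. This is two responses for each independent cycle of the graph. On a $K\times K$ grid, the count falls from $(d-1)K^2+2$ to $(d-3)K^2+4K$. The required field size does not grow with the datasets.

## IV. Proof of Theorem 1

Since $F$ acts element-wise, we take scalar data in all proofs.

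### A. A Growth Lemma

Over a field $\mathbb F$, give $\mathcal R=\mathbb F^{\mathcal G}\times\mathbb F^N$ the componentwise product. Let $\pi$ and $\rho$ be the projections onto its two factors, and define

$$\Lambda(a,b)=\sum_{\mathbf k}w_{\mathbf k}a_{\mathbf k}-\sum_n\lambda_nb_n.$$

For subspaces $U,V\subseteq\mathcal R$, let $UV$ be the span of all products of an element of $U$ and an element of $V$.

**Lemma 2.** *Let $U,U',V$ be subspaces of $\mathcal R$.*

*(a) If $\Lambda(UU')=0$ and $\pi(U')=\mathbb F^{\mathcal G}$, then $\rho$ is injective on $U$.*

*(b) If $\rho$ is injective on $U$, and $v\in V$ is such that $\rho(v)$ has no zero entry, then*

$$\dim VU\ge\dim U+\dim\pi(VU)-\dim\pi(vU).$$

*Proof.* (a) If $(a,0)\in U$, then $\sum w_{\mathbf k}a_{\mathbf k}a'_{\mathbf k}=0$ for all $a'\in\mathbb F^{\mathcal G}$. The weights are nonzero, so $a=0$.

(b) Since $\rho(vx)=\rho(v)\rho(x)$, multiplication by $v$ is injective on $U$. Hence $\dim vU=\dim U$. Moreover, $\pi$ maps $VU/vU$ onto $\pi(VU)/\pi(vU)$. ∎

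### B. Counting Responses

Feasibility is a polynomial identity in the data. Take its component that is homogeneous of degree $d_i$ in dataset $i$ for every $i$. Only the monomial $\prod_i x_i^{d_i}$ of $F$ contributes, so

$$\sum_{\mathbf k}w_{\mathbf k}\prod_iX_{i,k_i}^{d_i}=\sum_n\lambda_n\prod_i\widetilde X_{i,n}^{d_i}.$$

Let $V_i\subseteq\mathcal R$ consist of the vectors $\big((X_{i,k_i})_{\mathbf k},(\widetilde X_{i,n})_n\big)$ as dataset $i$ varies. The identity says that $\Lambda(v_1^{d_1}\cdots v_r^{d_r})=0$ for all $v_i\in V_i$. By polarization,

$$\Lambda(V_1^{d_1}\cdots V_r^{d_r})=0.\tag{4}$$

Put $U_{\mathbf a}=V_1^{a_1}\cdots V_r^{a_r}$. The space $\pi(V_i)$ consists of all functions of $k_i$. Hence $\pi(U_{\mathbf a})=\mathbb C^{\mathcal G}$ whenever all $a_i\ge1$. By (4) and Lemma 2(a), $\rho$ is injective on $U_{\mathbf a}$ whenever $1\le a_i\le d_i-1$ for all $i$.

Let $v\in V_i$ come from setting $X_{i,k_i^*}=1$ and the rest of dataset $i$ to zero. By mixing, $\rho(v)$ has no zero entry. The support of $\pi(v)$ has size $M/K_i$. For $\mathbf a$ in the above range, Lemma 2(b) therefore gives

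$$\dim V_iU_{\mathbf a}\ge\dim U_{\mathbf a}+M-M/K_i=\dim U_{\mathbf a}+L_i.\tag{5}$$

Start from $\dim U_{(1,\dots,1)}\ge M$ and apply (5) exactly $d_i-2$ times in direction $i$. This gives $\dim U_{(d_1-1,\dots,d_r-1)}\ge N^*$. Since $\rho$ embeds this space in $\mathbb C^N$, we obtain (2). ∎

## V. Proof of Theorem 2

Let $\mathcal H$ be the space of polynomials of degree at most $D_i\triangleq d_i(K_i-1)$ in each $z_i$. It contains $F(E_1(z_1),\dots,E_r(z_r))$. Feasibility therefore follows from

$$\sum_{\mathbf k}w_{\mathbf k}h(\alpha_{\mathbf k})=\sum_n\lambda_nh(\beta_n)\qquad\text{for all }h\in\mathcal H.\tag{6}$$

Consider the curve

$$\mathcal C=\{z\in\mathbb C^r:A_1(z_1)=\dots=A_r(z_r)\},$$

and let $u$ denote the common value. The fibers of $u$ are finite, and the fiber over $0$ is $\{\alpha_{\mathbf k}\}$. Wherever all $A_i'(z_i)\ne0$, the curve is smooth with local coordinate $u$, and

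$$\frac{d}{du}=\sum_j\frac1{A_j'(z_j)}\frac\partial{\partial z_j}.$$

### A. Disjointness and Simple Zeros

We have $P(\alpha_{\mathbf k})=P_0(\alpha_{\mathbf k})\ne0$. Thus $u(\beta_n)\ne0$ for every $n$, which is disjointness.

Let $\Sigma$ consist of $0$ and the critical values of all the $A_i$. Where $u\ne0$, we can write $P=u(g+t)$ on $\mathcal C$, with $g=P_0/u+\prod_i z_i^{e_i}$. Only finitely many points of $\mathcal C$ lie over $\Sigma$. After excluding finitely many $t$, none of them is a zero of $P$.

The rest of $\mathcal C$ is a smooth algebraic curve. On each of its components, $g$ is constant or has finitely many critical points. Hence $g$ has finitely many critical values, and we require $-t$ to avoid them. Then $P$ has finitely many zeros on $\mathcal C$, and $dP/du\ne0$ at each.

### B. Number of Evaluation Points

For $i\ge2$, the assumption $d_i\ge3$ gives $e_i\ge K_i-1$. Hence $P$ has multidegree $(K_1+e_1,e_2,\dots,e_r)$. When $r=1$ and $d_1=2$, this requires excluding $t=-1$.

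Put $f_i=A_i(z_i)-A_{i+1}(z_{i+1})$ for $i<r$, and take closures in $(\mathbb P^1)^r$. On the closure of $\{f_i=0\}$, we have $z_i=\infty$ if and only if $z_{i+1}=\infty$. The only common point at infinity is therefore $(\infty,\dots,\infty)$. It is not in the closure of $\{P=0\}$, because the top monomial of $P$ has a nonzero coefficient.

All common zeros of $f_1,\dots,f_{r-1},P$ are thus affine, and they are transversal by Section V-A. By the multihomogeneous Bézout theorem, their number is the coefficient of $H_1\cdots H_r$ in

$$\Big(K_1H_1+\sum_je_jH_j\Big)\prod_{i<r}(K_iH_i+K_{i+1}H_{i+1}).$$

If the first factor supplies $H_j$, then factor $i$ of the product must supply $H_i$ for $i<j$ and $H_{i+1}$ for $i\ge j$. The product then contributes $M/K_j$. The number of zeros is therefore $M+\sum_je_jM/K_j=N^*$.

### C. Exact Recovery

We use the global residue theorem [14, Ch. 5, Sec. 1]. Suppose that $r$ effective divisors on a compact complex $r$-fold have finite intersection, and that a meromorphic $r$-form has poles bounded by their sum. Then its local residues at the intersection points sum to zero.

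Put $f_r=A_r(z_r)P$. For each $i$, the degrees of $f_1,\dots,f_r$ in $z_i$ add up to $2K_i+e_i=D_i+2$. Consequently, for $h\in\mathcal H$, the form

$$\frac{h\,dz_1\wedge\dots\wedge dz_r}{f_1\cdots f_r}$$

has no pole along any divisor $z_i=\infty$. As in Section V-B, the $f_i$ have no common zero at infinity. Their common zeros are thus the $\alpha_{\mathbf k}$ and the $\beta_n$.

Expanding the Jacobian determinant of $(f_1,\dots,f_r)$ along its last row gives the polynomial $J$ of Algorithm 1. At these common zeros,

$$J=\frac{d(uP)}{du}\prod_iA_i'(z_i).$$

This equals $1/w_{\mathbf k}$ at $\alpha_{\mathbf k}$. It is nonzero at $\beta_n$, where it equals $-1/\lambda_n$. Each local residue is therefore $h/J$, and the residue theorem gives (6).

For $r=1$, applying (6) to the interpolant of the responses shows that our decoder is the one in [1].

### D. Product Weights

Apply the construction jointly to the arguments with $d_i\ge3$, if there are any. Apply it separately to each quadratic argument, which gives $K_i$ points. Take the Cartesian product of these point sets and multiply the coefficients. Then (6) holds for every monomial in $\mathcal H$, and hence on $\mathcal H$. Quadratic arguments contribute nothing to $N^*/M=1+\sum_i(d_i-2)(1-1/K_i)$, so the number of points is $N^*$. ∎

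## VI. Proof of Theorem 3

Let $s(\mathbf k)$ be the number of nonzero coordinates of $\mathbf k$. In a staircase, $\mathbf k$ has exactly $s(\mathbf k)$ lower neighbors. Hence $L=\sum_{\mathbf k\in\mathcal G}s(\mathbf k)$.

### A. Necessity

Let $F=(x_1+\dots+x_r)^d$. By privacy, each linear form $\sum_i\widetilde X_{i,n}$ either involves a key or is identically zero. Discard the workers for which it is zero, and those with $\lambda_n=0$. Let $V\subseteq\mathcal R$ consist of the vectors

$$\Big(\big(\textstyle\sum_iX_{i,k_i}\big)_{\mathbf k},\ \big(\sum_i\widetilde X_{i,n}\big)_n\Big)$$

as the data and keys vary. Feasibility gives $\Lambda(v^d)=0$ for all $v\in V$. Since $d!$ is invertible, polarization gives $\Lambda(V^d)=0$.

This multilinear identity persists over the algebraic closure, where we now work. Taking zero data and generic keys gives $v\in V$ such that $\pi(v)=0$ and $\rho(v)$ has no zero entry.

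Let $V^0$ be spanned by the all-one vector, and put $\eta(a)=\dim\pi(V^a)$. The space $\pi(V^a)$ is spanned by the functions on $\mathcal G$ that depend on at most $a$ coordinates. Thus $\eta(a)=M$ for $a\ge r$. By Lemma 2(a), $\rho$ is injective on $V^a$ for $a\le d-r$. Since $\pi(v)=0$, repeated use of Lemma 2(b) gives

$$\dim\rho(V^a)\ge\eta(0)+\dots+\eta(a),\qquad 0\le a\le d-r.$$

Both $\Lambda$ and $\pi$ vanish on $vV^{r-1}V^{d-r}\subseteq V^d$. Hence $\rho(V^{r-1})$ and $\rho(V^{d-r})$ are orthogonal under the nondegenerate bilinear form $\sum_n\lambda_n\rho(v)_nb_nb_n'$. Their dimensions add up to at most $N$. Since $r-1\le d-r$, we obtain

$$N\ge\sum_{a=0}^{r-1}\eta(a)+\sum_{a=0}^{d-r}\eta(a)=(d+1)M-2\sum_{a=0}^{r-1}\big(M-\eta(a)\big).\tag{7}$$

So far, $\mathcal G$ could have been any nonempty set of tuples. To evaluate (7) for a staircase, let $\chi_{\mathbf m}(\mathbf k)$ be the indicator that $k_i=m_i$ for all $i$ with $m_i\ne0$. The functions $\chi_{\mathbf m}$ with $s(\mathbf m)\le a$ span $\pi(V^a)$.

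If $\mathbf m\notin\mathcal G$, then $\chi_{\mathbf m}$ vanishes on $\mathcal G$ by the staircase property. The remaining functions are linearly independent by triangularity: $\chi_{\mathbf m}(\mathbf m)=1$, and any other $\mathbf k$ with $\chi_{\mathbf m}(\mathbf k)\ne0$ has $s(\mathbf k)>s(\mathbf m)$. Thus $M-\eta(a)$ counts the $\mathbf m\in\mathcal G$ with $s(\mathbf m)>a$. The last sum in (7) equals $\sum_{\mathbf m}s(\mathbf m)=L$, and so $N\ge N_{\rm p}^*$.

### B. Sufficiency

We need the following lemma, proved in Appendix C.

**Lemma 3.** *Given $n,m\ge1$, let $q$ be sufficiently large. Prescribe nonzero values at no more than $n$ points of $\mathbb F_q$, and let $T\subseteq\mathbb F_q$ have at most $m$ elements. Then some polynomial of degree $n$ over $\mathbb F_q$ takes these values and has $n$ distinct roots in $\mathbb F_q\setminus T$.*

*1) A line for each tuple.* Choose $2r$ distinct nonzero elements $\gamma_{i,0},\gamma_{i,1}$, and put $\gamma_{i,k}=\gamma_{i,k\bmod2}$. With independent uniform keys $Z_1,\dots,Z_r$, define

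$$S_{i,0}=Z_i,\qquad S_{i,k}=S_{i,k-1}+\frac{X_{i,k-1}-X_{i,k}}{\gamma_{i,k}},\qquad E_{i,k}(u)=X_{i,k}+uS_{i,k}.$$

Then $E_{i,k}$ and $E_{i,k-1}$ agree at $u=\gamma_{i,k}$. The polynomial

$$h_{\mathbf k}(u)=F\big(E_{1,k_1}(u),\dots,E_{r,k_r}(u)\big)$$

has degree at most $d$, and $Y=\sum w_{\mathbf k}h_{\mathbf k}(0)$.

Label the edge from $\mathbf k$ to its lower neighbor $\mathbf k'$ in direction $i$ by $\gamma=\gamma_{i,k_i}$. Then

$$h_{\mathbf k}(\gamma)=h_{\mathbf k'}(\gamma).\tag{8}$$

The $\delta_{\mathbf k}\le2r$ edges at $\mathbf k$ have distinct labels. Let $B_{\mathbf k}(u)$ be the monic polynomial with these labels as its roots.

*2) Evaluation points.* Put $n_{\mathbf k}=d+1-\delta_{\mathbf k}$. Since $d\ge3r$, we have $n_{\mathbf k}\ge r+1$. We choose $P_{\mathbf k}$ of degree $n_{\mathbf k}$, with $n_{\mathbf k}$ distinct roots in $\mathbb F_q$ that avoid $0$ and all labels. We require $\Omega_{\mathbf k}=uB_{\mathbf k}P_{\mathbf k}$ to satisfy

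$$\Omega_{\mathbf k}'(0)=1/w_{\mathbf k},\qquad\Omega_{\mathbf k}'(\gamma)=-\Omega_{\mathbf k'}'(\gamma)\tag{9}$$

for every lower neighbor $\mathbf k'$, where $\gamma$ labels the edge between them.

To make this choice, process the tuples in order of increasing coordinate sum. At $\mathbf k$, the conditions (9) prescribe nonzero values of $P_{\mathbf k}$ at $1+s(\mathbf k)\le n_{\mathbf k}$ points. Lemma 3 supplies $P_{\mathbf k}$. Its parameters $n_{\mathbf k}$ and $2r+1$ are at most $d+1$, so $q_0$ depends only on $d$.

*3) Workers and privacy.* For each $\mathbf k$ and each root $\beta$ of $P_{\mathbf k}$, one worker receives $(E_{i,k_i}(\beta))_{i=1}^r$ and returns $h_{\mathbf k}(\beta)$. There are $\sum n_{\mathbf k}=(d+1)M-2L$ workers. Each input tuple is $\beta\cdot(Z_1,\dots,Z_r)$ plus a function of the data. Since $\beta\ne0$, it is uniformly distributed for every value of the data.

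*4) Decoding.* The polynomial $\Omega_{\mathbf k}$ has degree $d+2$ and distinct roots. Interpolate $h_{\mathbf k}$ at these roots. The coefficient of $u^{d+1}$ vanishes, so

$$\sum_{\zeta:\ \Omega_{\mathbf k}(\zeta)=0}\frac{h_{\mathbf k}(\zeta)}{\Omega_{\mathbf k}'(\zeta)}=0.$$

Add these identities over $\mathbf k$. By (8) and (9), the two terms belonging to each edge cancel, and the terms at $0$ add up to $Y$. Therefore

$$Y=-\sum_{\mathbf k}\ \sum_{\beta:\ P_{\mathbf k}(\beta)=0}\frac{h_{\mathbf k}(\beta)}{\Omega_{\mathbf k}'(\beta)}.$$

The coefficients do not depend on the data, the keys, or $F$. ∎

## VII. Conclusion

Shared arguments lower the thresholds of CPA and Harmonic coding by amounts that can be read from the grid graph. For mixing linear schemes with all $d_i\ge2$, the minimum is $M+\sum_i(d_i-2)L_i$ if at most one argument is quadratic or the weights factor. For private linear schemes with $d\ge3r$, over the fields of Theorem 3, the worst-case minimum is $(d+1)M-2L$. We have not determined the optimum for general weights with several quadratic arguments, or for private schemes with $r\geq2$ and $d<3r$.

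## Appendix A: Proof of Lemma 1

Use the notation of Section IV. Under individual decoding, (4) holds for each $\mathbf k$ with $\Lambda$ replaced by $(a,b)\mapsto a_{\mathbf k}-\sum_n\lambda_{\mathbf k,n}b_n$. Hence $\rho$ is injective on $U_{\mathbf d}$, where $\mathbf d=(d_1,\dots,d_r)$.

Each $V_i$ contains an element whose image under $\pi$ is the all-one vector. Multiplying by these elements shows that any $(x,0)\in U_{\mathbf a}$ with $\mathbf a\le\mathbf d$ also lies in $U_{\mathbf d}$, so $x=0$. We may therefore apply (5) until $\mathbf a=\mathbf d$. This gives $N\ge M+\sum_i(d_i-1)L_i$.

For achievability, expand polynomials in $z_i$ in powers of $A_i$. The restriction of $\mathcal H$ to $\mathcal C$ is then spanned by the functions $u^a\prod_iz_i^{b_i}$ with

$$b_i\in[K_i],\qquad0\le a\le\sum_i\lfloor(D_i-b_i)/K_i\rfloor.$$

Since $\sum_{b\in[K_i]}\lfloor(D_i-b)/K_i\rfloor=D_i-K_i+1$, there are $M+\sum_i(d_i-1)L_i$ such functions. Choose at most this many points of $\mathcal C\setminus\{u=0\}$ whose evaluation functionals on $\mathcal H$ span those of all points of that set. Each $\alpha_{\mathbf k}$ is a limit of points of the set, so evaluation at $\alpha_{\mathbf k}$ lies in the same span. The chosen points give a CPA encoder that permits individual decoding. ∎

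## Appendix B: Proof of Proposition 1

Write $\beta_n=(x_n,y_n)$. Define vectors $\phi(x)$ and $\psi(y)$ by $\phi_j(x)=1/(x-\alpha_{1,j})$ and $\psi_k(y)=1/(y-\alpha_{2,k})$. The products of the Lagrange basis polynomials form the $M\times M$ matrix

$$\Gamma_{n,(j,k)}=\frac{A_1(x_n)A_2(y_n)}{A_1'(\alpha_{1,j})A_2'(\alpha_{2,k})}\,\phi_j(x_n)\psi_k(y_n).$$

By (4), $\Gamma^{\mathsf T}\operatorname{diag}(\lambda)\Gamma=\operatorname{diag}(w)$. Hence $\Gamma$ is invertible and $\Gamma\operatorname{diag}(w)^{-1}\Gamma^{\mathsf T}$ is diagonal.

Put $W_{jk}=\big(w_{jk}A_1'(\alpha_{1,j})^2A_2'(\alpha_{2,k})^2\big)^{-1}$. This matrix has the same rank $\nu$ as $[1/w_{jk}]$. For $n\ne m$,

$$\sum_{j,k}W_{jk}\,\phi_j(x_n)\phi_j(x_m)\,\psi_k(y_n)\psi_k(y_m)=0.$$

Multiplying by $(x_m-x_n)(y_m-y_n)$ gives

$$\big(\phi(x_n)-\phi(x_m)\big)^{\mathsf T}W\big(\psi(y_n)-\psi(y_m)\big)=0.$$

Let $\xi_n=(\phi(x_n),\psi(y_n))$. The quadratic form $(a,b)\mapsto a^{\mathsf T}Wb$ has rank $2\nu$ and vanishes on every difference $\xi_n-\xi_m$. By polarization, it vanishes on the span of the $\xi_n-\xi_0$. This span therefore has codimension at least $\nu$ in $\mathbb C^{K_1+K_2}$.

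Suppose that $\nu\ge3$. Then the span of the $\xi_n$ has codimension at least two. There are thus independent pairs $(a_1,b_1)$ and $(a_2,b_2)$ with

$$a_\ell^{\mathsf T}\phi(x_n)=b_\ell^{\mathsf T}\psi(y_n)\qquad\text{for all }n\text{ and }\ell=1,2.$$

Since $\Gamma$ is invertible, the functions $n\mapsto\phi_j(x_n)\psi_k(y_n)$ are linearly independent. In particular, the $\phi_j(x_n)$ are independent as functions of $n$, and so are the $\psi_k(y_n)$. It follows that $a_1,a_2$ are independent and that $b_1,b_2$ are independent. However, cross-multiplying the two relations gives $a_1b_2^{\mathsf T}=a_2b_1^{\mathsf T}$, a contradiction. ∎

## Appendix C: Proof of Lemma 3

The argument passes from one split polynomial in a pencil to many, a principle also used in [15]. Prescribe the value $1$ at extra points, so that there are exactly $n$ points $\theta_1,\dots,\theta_n$. Let $I$ be the interpolant of degree below $n$, and let $R=\prod_j(u-\theta_j)$. For $\tau\ne0$, the polynomial $(R+\tau I)/\tau$ has degree $n$ and takes the prescribed values.

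Equating coefficients in

$$\prod_{j=1}^n(u-b_j)=R(u)+\tau I(u)$$

gives $n$ equations of degree at most $n$ in $(\tau,b_1,\dots,b_n)$. At the $\mathbb F_q$-point $(0,\theta_1,\dots,\theta_n)$, the Jacobian with respect to $b$ is invertible, because the polynomials $R/(u-\theta_j)$ are independent. Exactly one geometric component passes through this point, and it is a curve. By uniqueness, Frobenius preserves it, so it is defined over $\mathbb F_q$. By Bézout's inequality, its degree is at most $n^n$.

The Lang–Weil bound [16] states that an absolutely irreducible curve over $\mathbb F_q$ has $q+O(\sqrt q)$ rational points, with a constant depending only on its degree and the ambient dimension. Each $\tau$ accounts for at most $n!$ points. Hence $R+\tau I$ splits over $\mathbb F_q$ for at least $q/n!-O_n(\sqrt q)$ values of $\tau$.

Exclude $\tau=0$ and the at most $2n-2$ zeros of the discriminant of $R+\tau I$, which is nonzero at $\tau=0$. Since $R$ and $I$ are coprime, each element of $T$ is a root for at most one $\tau$, and we exclude these values too. For large $q$, some value remains. ∎
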